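# Long steps in Lawson's iteration for polynomial and rational minimax approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawson's iteration and its rational version, d-Lawson, multiply the weight of each node by a power $\beta$ of the current error. Zhang and Han showed that, for polynomial approximation, $\beta=1$ maximizes a lower bound for the progress of one step. We ask how much can be gained over many steps if only the exponent is allowed to change. The gain is exponential. For starting weights in a neighborhood of the dual optimum whose size does not depend on the nodes, we prove that

- (i) for real polynomial approximation of any continuous function on $m$ nodes, alternating $\beta=1$ with one very large exponent reaches the relative duality gap $\epsilon_r$ in $O(\log(m/\epsilon_r))$ steps;
- (ii) for nondegenerate complex polynomial and rational problems on a curve, a similar schedule needs $O(\log^2(1/\epsilon_r))$ steps, uniformly in $m$, down to the discretization error; and
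- (iii) in the setting of (ii), every sequence of bounded exponents that keeps the weights in this neighborhood needs $\Omega(1/\epsilon_r)$ steps.

## 1. Introduction

Let $f$ be continuous on a compact set $\Omega\subset\mathbb C$, and let $\mathcal X=\{x_j\}_{j=1}^m\subseteq\Omega$. Write $\mathscr R_{(n_1,n_2)}$ for the set of quotients $p/q$ with $p\in\mathbb P_{n_1}$ and $0\not\equiv q\in\mathbb P_{n_2}$. The discrete minimax problem is

$$\inf_{\xi\in\mathscr R_{(n_1,n_2)}}e(\xi),\qquad e(\xi):=\max_{x\in\mathcal X}|f(x)-\xi(x)|. \tag{1.1}$$

For $n_2=0$, Lawson's iteration [9] computes a weighted least-squares approximant $\xi^{(k)}$ and then updates the weights by

$$w_j^{(k+1)}=\frac{w_j^{(k)}|f(x_j)-\xi^{(k)}(x_j)|^{\beta_k}}{\sum_iw_i^{(k)}|f(x_i)-\xi^{(k)}(x_i)|^{\beta_k}}. \tag{1.2}$$

The classical choice is $\beta_k=1$. The same update drives the rational methods AAA-Lawson [8, 10] and d-Lawson [17].

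The iteration is simple but slow. Its asymptotic convergence factor is governed by the ratio of the largest non-extremal error to the minimax error [4]. This ratio tends to one as the nodes fill a curve. Known remedies include squaring the errors, discarding small weights [6, 11], and passing to an interior-point method [13]. Other reweighting rules have global guarantees, but those for the maximum norm in [7] are polynomial in $m$ and $1/\epsilon_r$, and the geometric rate in [1] concerns $\ell_p$ norms with $p<\infty$.

Zhang and Han [16] studied the exponent itself, through the dual objective function $d_2$ of [17]. For $n_2=0$ they proved that $d_2$ does not decrease when $\beta\in[0,2]$, and that $\beta=1$ is near-optimal, in the sense that it maximizes their lower bound for the next value of $d_2$. For $n_2>0$ they proved, under certain conditions, that a sufficiently small exponent gives ascent. These results concern a single step. They leave a natural question:

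*Is the slowness of Lawson's iteration inherent in the update (1.2), or can it be removed by the choice of $\beta_0,\beta_1,\dots$ alone?*

We show that it can be removed. The remedy is an occasional *long step*, whose exponent is proportional to the reciprocal of the current duality gap. In particular:

- (i) For real polynomial approximation, long steps alternating with $\beta=1$ converge geometrically. The constants are explicit, and no smoothness or nondegeneracy is needed (Theorem 3.1).
- (ii) For complex polynomial and rational approximation, under the regularity conditions of section 2.2, long steps separated by logarithmically many short ones give a polylogarithmic iteration count (Theorem 5.1).
- (iii) On a curve, the gap after $k$ steps is at least of order $1/(1+\beta_0+\dots+\beta_{k-1})$ until the discretization error is reached (Theorem 5.2). Hence long steps are necessary for fast convergence.

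To our knowledge these are the first polylogarithmic iteration bounds for (1.2) whose constants do not deteriorate as the nodes are refined. They are local results, but the neighborhood on which they hold does not shrink under refinement.

Mixing short and long steps is an established idea for gradient descent, going back to Young [14]; see [2] for recent work. The closest result is that of Davis, Drusvyatskiy and Jiang [5]. They interlace many short gradient steps with one Polyak step, and obtain $O(\log^2(1/\epsilon_r))$ complexity under fourth-order growth. Our Algorithm 2 follows that pattern. Their theorem concerns a smooth function near a minimizer in a fixed Euclidean space. It does not cover our setting, where the updates are multiplicative and the optimum lies on the boundary of a simplex of growing dimension. Step doubling for a different reweighting rule was tested in [7, section 7]. We also use relative entropy as a potential, a standard device for multiplicative algorithms [3].

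The paper is organized as follows. Section 2 recalls the dual problem and states the algorithms. Section 3 treats the real linear problem. Section 4 estimates a single step in the general case, and section 5 proves the upper and lower bounds on the number of steps. Section 6 contains concluding remarks.

**Notation.** A *weight* is a probability measure, so $\int F\,dw=\sum_jw_jF(x_j)$ for finitely many nodes. We write $\|F\|=\max_{\mathcal X}|F|$ and $\|F\|_\Omega=\max_\Omega|F|$. The relative entropy is $D(\nu\|w)=\int\log(d\nu/dw)\,d\nu\ge0$.

## 2. The dual problem and Lawson's iteration with long steps

### 2.1. The dual problem

We allow $\mathcal X$ to be any closed subset of $\Omega$. For a weight $w$ on $\mathcal X$, the dual objective function of [17] is

$$d_2(w)=\min\Big\{\int|fq-p|^2dw:\ p\in\mathbb P_{n_1},\ q\in\mathbb P_{n_2},\ \int|q|^2dw=1\Big\}. \tag{2.1}$$

Let $\xi_w=p/q$ come from a minimizing pair. A d-Lawson step with exponent $\beta$ is

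$$T_\beta w=\frac{|f-\xi_w|^\beta\,w}{\int|f-\xi_w|^\beta dw}.$$

For $n_2=0$ this is the classical step. Inserting any $\xi$ without poles on $\mathcal X$ into (2.1) gives the weak duality $\sqrt{d_2(w)}\le e(\xi)$. Thus the computable gap

$$\epsilon(w)=1-\sqrt{d_2(w)}\,/\,e(\xi_w),$$

which is the stopping quantity of [16, 17], certifies the accuracy of $\xi_w$. We shall often use the identity

$$D(\nu\|T_\beta w)-D(\nu\|w)=\log\int|f-\xi_w|^\beta dw-\beta\int\log|f-\xi_w|\,d\nu. \tag{2.2}$$

### 2.2. Regular problems

Let $\xi^*=p^*/q^*$ be a best approximant on $\Omega$, with $q^*\ne0$ on $\Omega$. Put $\eta=\|f-\xi^*\|_\Omega>0$, and let $\mathcal E=\{x\in\Omega:|f(x)-\xi^*(x)|=\eta\}$. We call the problem *regular* if the following conditions hold.

- **(R1)** Exactly one weight $w^*$ on $\Omega$ satisfies $d_2(w^*)=\eta^2$, and the minimizing pair in (2.1) at $w^*$ is unique up to a scalar.
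- **(R2)** The set $\mathcal E=\{z_1,\dots,z_J\}$ is finite, and $w^*$ has positive mass at each $z_i$.
- **(R3)** The function $f$ is Lipschitz, and $\eta-|f(x)-\xi^*(x)|\ge c\operatorname{dist}(x,\mathcal E)^2$ on $\Omega$ for some $c>0$.

Condition (R1) combines strong duality, which corresponds to Ruttan's condition [15, 17], with a unique dual solution and the simple eigenvalue assumed in [16]. Condition (R2) is strict complementary slackness. Condition (R3) says that the peaks of the error are not flat, and it is automatic for finite $\Omega$.

**Example 2.1.** Let $C_N$ be the Chebyshev polynomial of degree $N=n_1+n_2+1$.

(a) Take $n_2=0$ and $f=C_N$ on a Bernstein ellipse. Then $|f|$ has $2N$ nondegenerate maxima. Discrete Fourier analysis shows that the uniform weight is the only weight on these points for which $f$ is orthogonal to $\mathbb P_{n_1}$. Hence $\xi^*=0$ and the problem is regular.

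(b) Take $\Omega=[-1,1]$ and $f=p^*/q^*+\eta C_N$. Here $p^*,q^*$ are real and coprime, of exact degrees $n_1,n_2$, and $q^*\neq0$ on $\Omega$. The polynomial $g=p^*q-pq^*$ ranges over $\mathbb P_{N-1}$ and vanishes only for multiples of $(p^*,q^*)$. For weights on $\mathcal E$,

$$\int(|fq-p|^2-\eta^2|q|^2)\,dw=\int\big(|g/q^*|^2+2\eta\, C_N\operatorname{Re}(g\bar q/q^*)\big)\,dw.$$

Semidefiniteness forces $\int C_Ng\,dw=0$ for all $g$, which determines a unique positive weight on $\mathcal E$. For this weight and small $\eta$, the form is positive definite on a complement of $(p^*,q^*)$. So the problem is regular for small $\eta$.

### 2.3. The iterations

For real polynomial approximation, let $r_w=f-\xi_w$ and

$$\ell(w)=\int r_w^2\,dw\Big/\int|r_w|\,dw.$$

This is the lower bound of [16, Theorem 3.1] for $\sqrt{d_2(T_1w)}$.

> **Algorithm 1** (real linear problem; parameter $\theta$, tolerance $\epsilon_r$). Start from $w=w^{(0)}$.
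>
> 1. Set $\ell\leftarrow\ell(w)$, and then $w\leftarrow T_1w$.
> 2. Compute $\hat\epsilon=1-\ell/\|r_w\|$. Stop if $\hat\epsilon\le\epsilon_r$.
> 3. Set $w\leftarrow T_{\theta/\hat\epsilon}\,w$, and go to Step 1.

> **Algorithm 2** (general problem; parameters $\beta,\theta$, tolerance $\epsilon_r$). Start from $w=w^{(0)}$.
>
> 1. Compute $\epsilon=\epsilon(w)$. Stop if $\epsilon\le\epsilon_r$.
> 2. If $\epsilon>\theta^3$, apply $T_\beta$ once.
> 3. Otherwise apply $T_{\theta/\epsilon}$ once, and then $T_\beta$ exactly $L=\lceil\theta^{-1}\log(1/\epsilon)\rceil$ times.
> 4. Go to Step 1.

Every update has the form (1.2). Neither algorithm needs the minimax error or the extremal points.

### 2.4. The roadmap of the convergence analysis

Near the optimum, the weight consists of clusters around the extremal points. Two things must converge: the masses of the clusters and their shapes. Short steps correct the masses quickly, but barely change the shapes. A long step improves the shapes. It also disturbs the masses, so it may lower $d_2$, and the short steps that follow repair this.

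We show that each such cycle either decreases the relative entropy to a comparison weight by a fixed amount, or reduces the gap by a fixed factor. A potential of the form

$$\text{relative entropy}+\text{constant}\times\log(\text{gap})$$

therefore decreases at a constant rate.

## 3. Geometric convergence for the real linear minimax approximation problem

In this section $\mathcal X\subset\mathbb R$ is finite, $f$ is real, and $\mathbb P_n$ denotes real polynomials. Let $\eta>0$ be the minimax error on $\mathcal X$. Choose $\Lambda\ge1$ such that

$$\|p\|^2\le\Lambda\int p^2dw\quad\text{for all }p\in\mathbb P_n\text{ and all }w\text{ with }d_2(w)\ge\eta^2/2. \tag{3.1}$$

**Proposition 3.1.** *Let $f\in C[a,b]$ have minimax error $\eta_0>0$ on $[a,b]$. Then a single $\Lambda$ satisfies (3.1) for all $\mathcal X\subset[a,b]$ with $\eta^2\ge\eta_0^2/2$.*

*Proof.* The function $d_2$ is an infimum of weakly continuous functions of $w$. Hence the weights on $[a,b]$ with $d_2(w)\ge\eta_0^2/4$ form a weakly compact set. Each of them has at least $n+2$ points in its support, so its Gram matrix on $\mathbb P_n$ is positive definite. By compactness, the smallest eigenvalue is bounded away from zero. ∎

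Scale so that $\eta=1$, and let $r^*$ be the minimax residual. By the characterization of best approximations [12], there is a weight $w^*$, supported where $|r^*|=1$, with $\int r^*p\,dw^*=0$ for all $p\in\mathbb P_n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, it follows that

$$\int\log|r^*+p|\,dw^*\ge-\|p\|^2\qquad(p\in\mathbb P_n,\ \|p\|\le\tfrac12). \tag{3.2}$$

Consider the weight $w$ at Step 2 of Algorithm 1. Let $s_j=\pm1$ be the sign of the residual used in Step 1, chosen arbitrarily where that residual vanishes. The normal equations give

$$\int sp\,dw=0\quad(p\in\mathbb P_n),\qquad\int sf\,dw=\ell. \tag{3.3}$$

In particular $\ell=\int sr_w\,dw\le\sqrt{d_2(w)}\le1$, so $\epsilon(w)\le\hat\epsilon$. Put $Y=1-\ell$ and $D=D(w^*\|w)$. A superscript $+$ denotes values at the next visit to Step 2.

**Lemma 3.1.** *Let $\theta=1/(200\Lambda)$ and $Y\le1/(4000\Lambda^2)$. Then $\hat\epsilon\le2\Lambda Y$. If $Y>0$, then*

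$$Y^+\le Y,\qquad Y^+e^{4D^+}\le Ye^{4D}\,e^{-1/(200\Lambda^2)}.$$

*Proof.* Write $r=r_w=r^*+a$ with $a\in\mathbb P_n$. By (3.3), $Y=\int|s-r^*|\,dw$ and

$$\int a^2dw=\int(s-r^*)a\,dw\le Y\|a\|.$$

So (3.1) gives $\|a\|\le\Lambda Y$. Therefore $1\le\|r\|\le1.001$ and $Y\le\hat\epsilon\le2\Lambda Y$. For $Y>0$, the exponent $B=\theta/\hat\epsilon$ satisfies

$$B\ge10,\qquad\theta/(2\Lambda)\le BY\le\theta. \tag{3.4}$$

*The long step.* Put $\rho=(|r|/\ell)^B$. Then $\rho\le(1-\hat\epsilon)^{-B}\le1+2\theta$. Jensen's inequality gives $\int\rho\,dw\ge1$, and so $\int|\rho-1|\,dw\le4\theta$.

Let $\tilde r=r+\tilde a$ be the residual for $T_Bw$. By (3.1) and the normal equations for the two weights,

$$0.98\int\tilde a^2dw\le\int\tilde a^2\rho\,dw=-\int r\tilde a(\rho-1)\,dw.$$

We estimate the right side once by the maximum norm and once by the Cauchy–Schwarz inequality. With (3.1), this yields

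$$\|\tilde a\|\le\tfrac1{20},\qquad\|\tilde a\|^2\le2\Lambda\int(\rho-1)^2dw. \tag{3.5}$$

*Ascent.* Put $z=|r|-\ell$ and

$$\psi=z(\rho-1)+(|r|-sr),\qquad\Psi=\int\psi\,dw=\int z\rho\,dw.$$

Both terms of $\psi$ are nonnegative. Let $Z=\int|\tilde r|\rho\,dw$. Since $d_2(T_Bw)\le1$, we have $Z\le\int\rho\,dw\le1.01$. Moreover $Z\ell^+=\int\tilde r^2\rho\,dw=\int\tilde rr\rho\,dw$. Hence

$$Z(\ell^+-\ell)=\int I\,dw,\qquad I=(\tilde rr-\ell|\tilde r|)\rho-\tilde a(r-\ell s)-\ell(sr-\ell),$$

because the last two terms of $I$ have integral zero.

We claim that $I\ge\psi/4$. At a node with $|r|\ge\frac12$, the residuals $r$ and $\tilde r$ have a common sign $\hat s$, and

$$I=(\ell+\hat s\tilde a)z(\rho-1)+z^2\rho+\ell(\hat s-s)(r-\tilde a)\ge0.8\,\psi.$$

At a node with $|r|<\frac12$, we have $\rho\le0.002$ and $\psi\le1.5$, while $I\ge-0.002-0.075+0.99\cdot0.49>0.4$. This proves the claim, and therefore

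$$Y-Y^+\ge\Psi/5\ge0. \tag{3.6}$$

*Entropy.* For $x\ge0$, convexity gives $x^B-1\le Bx^{B-1}(x-1)\le Bx^B(x-1)$. Taking $x=|r|/\ell$, we obtain

$$\log Z\le\int(\rho-1)\,dw\le2B\Psi.$$

The mean value theorem gives $(\rho-1)^2\le2Bz(\rho-1)$, so $\|\tilde a\|^2\le4\Lambda B\Psi$ by (3.5). Now use (3.2), $-\log\ell\ge Y$, $\|a\|\le\Lambda Y$ and (3.6):

$$\begin{aligned}
D^+-D&=\log Z-\int\log\rho\,dw^*-\int\log|\tilde r|\,dw^*\\
&\le2B\Psi-BY+(B+2)\|a\|^2+2\|\tilde a\|^2\\
&\le-\tfrac12BY+50\Lambda B(Y-Y^+).
\end{aligned}$$

By (3.4), $4(D^+-D)\le-1/(200\Lambda^2)+1-Y^+/Y$. The lemma follows from $xe^{1-x}\le1$. ∎

**Theorem 3.1.** *Assume (3.1), and let $\theta=1/(200\Lambda)$. Suppose that*

$$\sqrt{d_2(w^{(0)})}\ge\Big(1-\frac1{4000\Lambda^2}\Big)\eta,\qquad\omega:=\min_jw_j^{(0)}>0.$$

*Then, at Step 2 of Algorithm 1 after $k$ long steps,*

$$\epsilon(w)\le\hat\epsilon\le\omega^{-4}\exp\!\Big(-\frac{k}{200\Lambda^2}\Big).$$

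*Proof.* Since $\ell(w^{(0)})\ge\sqrt{d_2(w^{(0)})}$, Lemma 3.1 applies at the first visit to Step 2, and hence at every visit. Write the initial residual as $r^*+a$. By orthogonality, $\int a^2dw^{(0)}\le1-d_2(w^{(0)})$, so $\|a\|\le\frac12$. Thus (2.2) gives $D\le\log(2/\omega)$ at the first visit. Iterating Lemma 3.1 and using $D\ge0$, we get

$$\hat\epsilon\le2\Lambda\cdot\frac{16\,\omega^{-4}}{4000\Lambda^2}\,e^{-k/(200\Lambda^2)}.\qquad∎$$

**Remark 3.1.** A suitable start comes from a problem of fixed size. Take an optimal weight $\hat w$ on a sufficiently fine subset of $\mathcal X$, and mix it with a fixed small fraction $\alpha$ of the uniform weight. The mixture has $d_2\ge(1-\alpha)d_2(\hat w)$ and $\omega\ge\alpha/m$. By Proposition 3.1, Algorithm 1 then needs $O(\log(m/\epsilon_r))$ steps, with a constant depending only on $f$ and $n$.

## 4. Estimates for one step of d-Lawson

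From now on the problem is regular, and we scale so that $\eta=1$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $f,\Omega,n_1,n_2$ and the short exponent $\beta$. They do not depend on the nodes, the weights, or $\theta$.

### 4.1. Local coordinates

We replace each weight $w$ by the probability measure $\mu$ proportional to $|q^*|^2w$. The step $T_\beta$ multiplies both by the same function, up to normalization. Let $\mu^*$ correspond to $w^*$.

Fix a complement $\mathcal C$ of $\mathbb C(p^*,q^*)$ in $\mathbb P_{n_1}\times\mathbb P_{n_2}$, taking $\mathcal C=\mathbb P_{n_1}\times\{0\}$ if $n_2=0$. For $b=(p,q)\in\mathcal C$, put

$$u_b=\frac{fq-p}{q^*},\qquad v_b=\frac q{q^*},\qquad H_\mu(b)=\int(|u_b|^2-|v_b|^2)\,d\mu.$$

Also put $u_*=f-\xi^*$, $y=1-|u_*|^2\ge0$ and $Y=\int y\,d\mu$. By homogeneity and continuity, $d_2(w)\ge1-s$ holds if and only if the function

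$$\begin{aligned}
F_s(b)&=\int\big(|u_*+u_b|^2-(1-s)|1+v_b|^2\big)\,d\mu\\
&=-Y+2\int\operatorname{Re}(\bar u_*u_b-v_b)\,d\mu+H_\mu(b)+s\int|1+v_b|^2d\mu
\end{aligned} \tag{4.1}$$

is nonnegative on $\mathcal C$.

At $\mu^*$ we have $F_0\ge0$. So $Y=0$ and the linear term vanishes there, and (R1) makes $H_{\mu^*}$ positive definite. We regard $\mathcal C$ as a real Euclidean space with $|b|^2=H_{\mu^*}(b)$. Define the Lipschitz map $\phi:\Omega\to\mathcal C$ by

$$\langle\phi(x),b\rangle=\operatorname{Re}(\bar u_*u_b-v_b)(x).$$

Then $\int\phi\,d\mu^*=0$. The vectors $\phi(z_i)$ are affinely independent. Otherwise we could perturb $\mu^*$ on $\mathcal E$ while keeping $\int\phi\,d\mu=0$ and $H_\mu$ positive definite, and (4.1) would give a second optimal weight.

Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{\phi(z_i)\}$. By (R2), the origin is a strictly positive convex combination of the $\phi(z_i)$. Hence

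$$\max_i\langle\phi(z_i),b\rangle\ge c|Pb|. \tag{4.2}$$

Define the symmetric operator $S$ by $\langle Sb,b\rangle=\int\langle\phi,b\rangle^2d\mu^*$. It is positive definite on $V$ and vanishes on $V^\perp$. We fix the short exponent so that

$$0<\beta\le\beta_*:=\min\{1,\|S\|_2^{-1}\}. \tag{4.3}$$

If $n_2=0$, then $\langle\phi,b\rangle^2\le|u_b|^2$, so $\beta_*=1$ and the classical exponent is allowed.

For each weight, set

$$g=\int\phi\,d\mu,\qquad G=|Pg|,\qquad M=Y+G,\qquad\Delta=1-d_2(w)\in[0,1].$$

Here $Y$ measures the spread of the clusters, and $G$ measures the error in their masses. Let $\pi(x)$ be a point of $\mathcal E$ nearest to $x$, with ties broken by index. By (R3), $|x-\pi(x)|\le C\sqrt{y(x)}$.

**Lemma 4.1.** *For every weight and every Lipschitz function $F$,*

$$|g-Pg|\le C\sqrt Y,\qquad\Big|\int F\,d\mu-\int F\,d\mu^*\Big|\le C\operatorname{Lip}(F)(\sqrt Y+G).$$

*Proof.* Replacing $\mu$ by its image $\hat\mu$ under $\pi$ changes $\int F\,d\mu$ by at most $C\operatorname{Lip}(F)\sqrt Y$. In particular, the vector $\int\phi\,d\hat\mu\in V$ equals $g+O(\sqrt Y)$. By affine independence, $|\hat\mu(z_i)-\mu^*(z_i)|\le C|\int\phi\,d\hat\mu|$. Both assertions follow. ∎

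Let $\mathcal B=\{w:\Delta\le\Delta_0\}$. The constant $\Delta_0>0$ will be decreased finitely many times.

**Lemma 4.2.** *Every weight satisfies $Y\le\Delta$ and $c(Y+G^2)\le\Delta\le C(Y+G^2)$. For $w\in\mathcal B$, the minimizing pair in (2.1) is, up to a scalar, $(p^*,q^*)+a$ with a unique $a\in\mathcal C$, and*

$$a=-g+O(\Delta),\qquad|a|\le C\sqrt\Delta.$$

*Proof.* From $F_\Delta(0)\ge0$ we get $Y\le\Delta$. Next, $0\le F_\Delta(b)\le2\langle g,b\rangle+C|b|^2+2\Delta$. The choice $b=-g/C$ gives $|g|^2\le C\Delta$.

Conversely, suppose that $Y+G^2$ is small. By Lemma 4.1, $H_\mu(b)\ge|b|^2/2$. Also $|1+v_b|^2\ge\frac12-C|b|^2$. Hence $F_s\ge0$ for $s=2Y+8|g|^2$, which proves $\Delta\le C(Y+G^2)$. If $Y+G^2$ is not small, this bound follows from $\Delta\le1$.

On $\mathcal B$, Lemma 4.1 gives $H_\mu(b)=(1+O(\sqrt\Delta))|b|^2$. So no element of $\mathcal C$ is a minimizing pair, and $a$ is the unique minimizer of the strictly convex function $F_\Delta$. Stationarity reads $0=g+a+O(\sqrt\Delta\,|a|+\Delta)$, which gives the last two estimates. ∎

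Let $w\in\mathcal B$. Write $r=|f-\xi_w|=|u_*+u_a|/|1+v_a|$ and $t=r^2-1$. Expansion in $a$ gives, uniformly on $\Omega$,

$$t=-y+2\langle\phi,a\rangle+R+O(y\sqrt\Delta+\Delta^{3/2}), \tag{4.4}$$

where $R=|u_a|^2-|v_a|^2-4\langle\phi,a\rangle\operatorname{Re}v_a$. The maximum norm and the Lipschitz constant of $R$ are $O(\Delta)$. Put $R^*=\int R\,d\mu^*$.

We have $\Delta\le CM$ and $|Pa|\le CM$. Comparing $\phi(x)$ with $\phi(\pi(x))\in V$ therefore yields

$$|\langle\phi,a\rangle|\le C(M+\sqrt{yM}),\qquad t\le-y/2+CM. \tag{4.5}$$

### 4.2. A comparison weight and the duality gap

The nodes need not contain the extremal points. For $\delta>0$, define

$$N_i(\delta)=\{x\in\mathcal X:\ \pi(x)=z_i,\ |f(x)-\xi^*(x)|\ge(1-\delta)\eta\}.$$

Assume that $\delta$ is sufficiently small and that $w^{(0)}(N_i(\delta))\ge\omega>0$ for every $i$. Let $\nu$ be the weight that puts mass $\mu^*(z_i)$ on $N_i(\delta)$, distributed there in proportion to $\mu^{(0)}$. Put $D=D(\nu\|\mu)$. Initially $D\le\log(1/\omega)+C$.

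We have $y\le2\delta$ on the support of $\nu$, and $|\int F\,d\nu-\int F\,d\mu^*|\le C\operatorname{Lip}(F)\sqrt\delta$. Insert (4.4) into $\log r=t/2-t^2/4+O(|t|^3)$ and integrate. This gives

$$\int\log r\,d\nu=\tfrac12R^*-\langle Sa,a\rangle+O(\delta+\sqrt{\delta\Delta}+\Delta^{3/2}). \tag{4.6}$$

**Lemma 4.3.** *For $w\in\mathcal B$ supported on $\mathcal X$,*

$$cM-C\delta\le\epsilon(w)\le CM,\qquad\|f-\xi_w\|_\Omega\le1+CM.$$

*Proof.* The upper bounds follow from (4.5) and $\Delta\le CM$.

For the lower bound, note that $\epsilon(w)$ is comparable to $\|r\|^2-d_2(w)$. Lemma 4.2 applied to $\nu$, together with weak duality, gives $\|r\|^2\ge1-C\delta$. Hence

$$\|r\|^2-d_2(w)\ge\Delta-C\delta.$$

Next choose $i$ by (4.2) with $b=a$, and evaluate (4.4) at a point of $N_i(\delta)$. This gives

$$\|r\|^2-d_2(w)\ge cG-C(\Delta+\delta).$$

A suitable convex combination of the two inequalities proves the claim, since $Y\le\Delta$. ∎

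### 4.3. Short steps and long steps

**Lemma 4.4** (short step). *There are constants $\gamma\in(0,1)$ and $C_1\ge1$ with the following property. If $w\in\mathcal B$, and primes denote values at $T_\beta w$, then*

- (i) $\Delta'\le\Delta$;
- (ii) $Y'\le(1+CM)Y$ *and* $G'\le\gamma G+C_1Y$;
- (iii) $D'\le D-c\Delta+C\delta$.

*Proof.* (i) Put $d=d_2(w)$, $\hat t=r^2/d-1$ and $\rho=(1+\hat t)^{\beta/2}$. Write $\rho-1=\varpi\hat t$. Then

$$0<\varpi\le1,\qquad\varpi=\beta/2+O(|\hat t|),\qquad\int|\hat t|\,d\mu\le C\sqrt\Delta.$$

We must show that $F_\Delta(a+b)\ge0$ for all $b$ when $\mu$ is replaced by $\rho\mu$. Expand in $b$. For $\mu$ itself, the constant and linear terms vanish, by the optimality of $a$. So in these two terms we may replace $\rho$ by $\rho-1$. The expression becomes

$$d\int|1+v_a|^2\varpi\hat t^2d\mu+2\int\langle\hat\phi,b\rangle\varpi\hat t\,d\mu+\int(|u_b|^2-d|v_b|^2)\rho\,d\mu,$$

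where $\hat\phi=\phi+O(\sqrt\Delta)$. Let $I=\int\varpi\hat t^2d\mu$. The first and third terms sum to at least $(1-C\sqrt\Delta)(I+|b|^2)$. By Lemma 4.1 and (4.3),

$$\int\langle\hat\phi,b\rangle^2\varpi\,d\mu\le(\tfrac12+C\sqrt\Delta)|b|^2.$$

The middle term is therefore at most $2(\frac12+C\sqrt\Delta)^{1/2}\sqrt I\,|b|$ in modulus. The total is nonnegative for small $\Delta_0$.

(ii) By (4.4), $r^\beta=1+\beta\langle\phi,a\rangle+O(y+\Delta)$, so $\int r^\beta d\mu=1+O(\Delta)$. Since $r^\beta\le1+CM$, the bound for $Y'$ follows. Lemmas 4.1 and 4.2 also give

$$g'=g+\beta Sa+O(\Delta)=g-\beta Sg+O(Y+G^2).$$

The map $b\mapsto b-\beta Sb$ commutes with $P$ and is a strict contraction on $V$. As $G\le C\sqrt{\Delta_0}$, the bound for $G'$ follows.

(iii) The third derivative of $(1+t)^{\beta/2}$ is positive, and $t\le C\sqrt\Delta$. Taylor's theorem therefore gives

$$r^\beta-1\le\tfrac\beta2t-\tfrac{\beta(2-\beta)}8t^2+C\Delta^{3/2}.$$

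From (4.4) and Lemmas 4.1 and 4.2,

$$\int t\,d\mu=-Y-2|a|^2+R^*+O(\Delta^{3/2}),\qquad\int t^2d\mu\ge4\langle Sa,a\rangle-C\Delta^{3/2}.$$

Use these in (2.2), together with $\log x\le x-1$ and (4.6). The terms containing $R^*$ cancel, leaving

$$D'-D\le-\tfrac\beta2Y-\beta|a|^2+\tfrac{\beta^2}2\langle Sa,a\rangle+C(\delta+\sqrt{\delta\Delta}+\Delta^{3/2}).$$

By (4.3) and Lemma 4.2, the first three terms sum to at most $-\frac\beta2(Y+|a|^2)\le-c\Delta$. The error terms are absorbed by Young's inequality and the smallness of $\Delta_0$. ∎

**Lemma 4.5** (long step). *Let $\theta$ be sufficiently small. Let $w\in\mathcal B$, and suppose that $\epsilon=\epsilon(w)$ satisfies $\delta/\theta\le\epsilon\le\theta^3$. Put $B=\theta/\epsilon$ and $\sigma=By/4$, and let tildes denote values at $T_Bw$. Then $c\theta\le BM\le C\theta$, and*

$$\tilde Y\le e^{C\theta}\int ye^{-\sigma}d\mu,\qquad\tilde G\le C\theta,\qquad\tilde D\le D-\int(1-e^{-\sigma})\,d\mu+C\theta^{3/2}.$$

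*Proof.* Lemma 4.3 gives $c\epsilon\le M\le C\epsilon$, which is the bound on $BM$.

By (4.5), $r^B\le e^{Bt/2}\le e^{C\theta-\sigma}$. By Jensen's inequality, $\int r^Bd\mu\ge(1+\int t\,d\mu)^{B/2}\ge e^{-C\theta}$. Thus

$$d\tilde\mu/d\mu\le e^{C\theta-\sigma}.$$

This proves the bound for $\tilde Y$. It also shows that $\mu$ and $\tilde\mu$ differ by at most $C\theta$ in total variation, which proves the bound for $\tilde G$.

For the entropy, set $\chi=B\langle\phi,a\rangle+\frac B2(R-R^*)$. Note that $B\Delta^{3/2}\le C\theta^2$. Then (4.4), (4.5) and Lemmas 4.1 and 4.2 give

$$\tfrac B2t\le\tfrac B2R^*+\chi-\sigma+C\theta^2,\qquad|\chi|\le C(\theta+\sqrt{\theta\sigma}),\qquad\int\chi\,d\mu\le C\theta^2.$$

In the last bound we used $\langle g,a\rangle=-|a|^2+O(\Delta^{3/2})$. Since $|\chi|\le C\theta+\sigma$, we have pointwise

$$\begin{aligned}
e^{\chi-\sigma}-e^{-\sigma}-\chi&=e^{-\sigma}(e^\chi-1-\chi)+(e^{-\sigma}-1)\chi\\
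&\le C\chi^2+\min(1,\sigma)|\chi|\le C(\theta^2+\sqrt\theta\,\sigma).
\end{aligned}$$

Also $\int\sigma\,d\mu=BY/4\le C\theta$. It follows that

$$\log\int r^Bd\mu\le\tfrac B2R^*-\int(1-e^{-\sigma})\,d\mu+C\theta^{3/2}.$$

On the other hand, $\langle Sa,a\rangle\le C|Pa|^2\le C\epsilon^2$ and $\delta\le\theta\epsilon$. So (4.6) yields $B\int\log r\,d\nu\ge\frac B2R^*-C\theta^{3/2}$. Now apply (2.2). ∎

## 5. Iteration bounds for the complex and rational minimax approximation problems

**Theorem 5.1.** *Let the problem be regular, and let $\beta$ satisfy (4.3). There are constants $\Delta_0,\theta_0,C>0$, depending only on $f,\Omega,n_1,n_2,\beta$, with the following property. Let $0<\theta\le\theta_0$ and $0<\epsilon_r\le\frac12$. Let $w^{(0)}$ be a weight on a closed set $\mathcal X\subseteq\Omega$ such that*

$$d_2(w^{(0)})\ge(1-\Delta_0)\eta^2,\qquad w^{(0)}\big(N_i(\theta\epsilon_r)\big)\ge\omega>0\quad(1\le i\le J).$$

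*Then Algorithm 2 stops after at most*

$$C\theta^{-4}\,\log\frac1{\omega\epsilon_r}\,\log\frac1{\epsilon_r}$$

*d-Lawson steps. Its output satisfies $\epsilon(w)\le\epsilon_r$ and $\|f-\xi_w\|_\Omega\le(1+C\epsilon_r)\eta$.*

*Proof.* Take $\delta=\theta\epsilon_r$ and $K=4C_1/(1-\gamma)$. Define

$$\Gamma=\max\{Y,G/K\},\qquad\Phi=D+\alpha\log\Gamma.$$

The constant $\alpha>0$ is chosen small first, and $\theta_0$ is chosen small afterwards.

Consider a pass through the algorithm that starts at $w\in\mathcal B$ with $\epsilon=\epsilon(w)>\epsilon_r$. Then $\delta\le\theta\epsilon$. By Lemma 4.3, the quantities $\epsilon$, $M$ and $\Gamma$ are comparable. We show that the pass stays in $\mathcal B$ and lowers $\Phi$ by at least $c\theta^3$.

*Case 1: $\epsilon>\theta^3$.* The pass is one short step, so it stays in $\mathcal B$ by Lemma 4.4(i). Lemma 4.4(ii) gives

$$G'/K\le\big(\gamma+\tfrac{1-\gamma}4\big)\Gamma,\qquad Y'\le(1+CM)Y.$$

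If $Y\le\Gamma/2$, then $\Gamma'\le(1-c)\Gamma$. Hence $\Phi'-\Phi\le C\delta-c\alpha\le-c\theta^3$.

If $Y>\Gamma/2$, then $\Delta\ge\Gamma/2$ and $\Gamma'\le(1+C\Gamma)\Gamma$. By Lemma 4.4(iii),

$$\Phi'-\Phi\le(-c+C\theta+C\alpha)\Gamma\le-c\theta^3.$$

*Case 2: $\epsilon\le\theta^3$.* After the long step, Lemmas 4.2 and 4.5 give $\tilde\Delta\le C\theta^2\le\Delta_0$. So this weight and the next $L$ lie in $\mathcal B$. For small $\theta$ we also have $L\epsilon\le\theta$ and $\gamma^L\le\epsilon^2$.

Let $Y_j,G_j$ be the values after $j\le L$ short steps. We claim that

$$Y_j\le e^{C\theta}\tilde Y\le2\tilde Y,\qquad G_j\le\gamma^j\tilde G+K\tilde Y/2.$$

Suppose this holds for all indices below $j$. The recursion for $G$ in Lemma 4.4(ii) gives the second bound at $j$. Moreover

$$\sum_{i<j}(Y_i+G_i)\le C\theta+CL\epsilon\le C\theta,$$

so the recursion for $Y$ gives the first bound. This proves the claim.

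By Lemma 4.4(iii), the short steps raise $D$ by at most $CL\delta\le C\theta^2$. The values at the end of the pass therefore satisfy

$$\Gamma^+\le e^{C\theta}\int ye^{-\sigma}d\mu+\theta\Gamma,\qquad D^+\le D-\int(1-e^{-\sigma})\,d\mu+C\theta^{3/2}. \tag{5.1}$$

Let $Y_\flat=\int_{\{\sigma\le2\}}y\,d\mu$. There are two possibilities.

If $Y_\flat\le\Gamma/4$, then $\int ye^{-\sigma}d\mu\le(\frac14+e^{-2})\Gamma$. So (5.1) gives $\Gamma^+\le\Gamma/2$, and

$$\Phi^+-\Phi\le C\theta^{3/2}-\alpha\log2.$$

If $Y_\flat>\Gamma/4$, we use $1-e^{-\sigma}\ge\sigma/3$ for $0\le\sigma\le2$. This gives $\int(1-e^{-\sigma})\,d\mu\ge BY_\flat/12\ge c\theta$. Since $\Gamma^+\le e^{C\theta}\Gamma$,

$$\Phi^+-\Phi\le-c\theta+C\alpha\theta+C\theta^{3/2}.$$

For both possibilities, $\Phi$ decreases by at least $c\theta$.

*Counting the steps.* Initially $\Phi\le\log(1/\omega)+C$. Until the algorithm stops, $\Phi\ge\alpha\log(c\epsilon_r)$, because $D\ge0$. So there are at most $C\theta^{-3}\log(1/(\omega\epsilon_r))$ passes. Each pass has at most $2+\theta^{-1}\log(1/\epsilon_r)$ steps. At termination, Lemma 4.3 gives $M\le C\epsilon_r$, and hence the error bound on $\Omega$. ∎

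The second hypothesis of Theorem 5.1 asks only that the nodes resolve the peaks of the error to the requested accuracy. If $\Omega=\mathcal X$ is finite, it holds for every $\epsilon_r$ with $\omega=\min_jw_j^{(0)}$.

We now specialize to curves and compare Algorithm 2 with all other choices of exponents.

**Theorem 5.2.** *Let $\Omega$ be a simple $C^2$ curve, closed or not, and let $f$ be of class $C^2$ along $\Omega$. Assume that the problem is regular and that some extremal point is not an endpoint. Let the nodes be equally spaced in arc length, with spacing $h$, and let them include any endpoints. Take $\Delta_0$ sufficiently small, and let $w^{(0)}\in\mathcal B$ satisfy $\max_jw_j^{(0)}\le\kappa\min_jw_j^{(0)}$. Then the following hold, with constants that may depend on $\kappa$ but not on $h$.*

- (i) *For fixed $\theta\le\theta_0$ and $Ch^2/\theta\le\epsilon_r\le\frac12$, Algorithm 2 stops after $O(\log^2(1/\epsilon_r))$ steps.*
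- (ii) *Let $w^{(i+1)}=T_{\beta_i}w^{(i)}$ with arbitrary exponents $\beta_i>0$, and suppose that $w^{(0)},\dots,w^{(k)}\in\mathcal B$. Then*

$$\epsilon(w^{(k)})\ge\frac c{1+\beta_0+\dots+\beta_{k-1}}-Ch^2.$$

*Proof.* (i) Let $\delta\ge Ch^2$ be small. If $z_i$ is not an endpoint, $N_i(\delta)$ contains all nodes within distance $c\sqrt\delta$ of $z_i$. If $z_i$ is an endpoint, it contains $z_i$ and all nodes within distance $c\delta$. In both cases $w^{(0)}(N_i(\delta))\ge c\delta$. Apply Theorem 5.1 with $\delta=\theta\epsilon_r$.

(ii) We may assume that $h$ is small, since otherwise the right side can be made negative. Let $z_1$ be an extremal point that is not an endpoint. Parametrize a fixed small subarc around $z_1$ by arc length $\tau\in[-l,l]$, with $\tau=0$ at $z_1$.

On this subarc, $y\ge c\tau^2$. For small $\Delta_0$, every $w\in\mathcal B$ has $\frac12\le r\le2$ and $|(\log r)''|\le C$ there. By Lemma 4.1, the subarc also has $\mu$-mass at least $c$.

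Put $A=1+\sum_{i<k}\beta_i$. At the nodes of the subarc,

$$\mu^{(k)}(\tau)=\mu^{(0)}(\tau)e^{\psi(\tau)},\qquad|\psi''|\le CA.$$

If $l/\sqrt A<4h$, the assertion is trivial. Otherwise choose a multiple $b$ of $h$ with $l/(4\sqrt A)\le b\le l/(2\sqrt A)$. For every node with $|\tau|\le b/2$,

$$\psi(\tau-b)+\psi(\tau+b)\ge2\psi(\tau)-CAb^2\ge2\psi(\tau)-C.$$

The initial weights are comparable, so the arithmetic–geometric mean inequality gives

$$\mu^{(k)}(\tau-b)+\mu^{(k)}(\tau+b)\ge c\,\mu^{(k)}(\tau).$$

Summing over these nodes shows that a fixed fraction of the mass of the subarc lies in $b/2\le|\tau|\le l$. Hence $Y\ge cb^2\ge c/A$. Lemma 4.3 with $\delta=Ch^2$ completes the proof. ∎

**Remark 5.1.** (a) Starting weights as in Theorem 5.2 exist for all small $h$, with a fixed $\kappa$. It suffices to sample a fixed positive continuous density that approximates $w^*$, and to apply Lemma 4.2.

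(b) The condition $w^{(i)}\in\mathcal B$ holds automatically for the constant exponent $\beta$ of (4.3), by Lemma 4.4(i). For $n_2=0$ it holds for every sequence of exponents in $(0,2]$, by [16, Proposition 4.2]. All these iterations, including the classical one, need at least $c/\epsilon_r$ steps when $Ch^2\le\epsilon_r\le c$. Algorithm 2 needs $O(\log^2(1/\epsilon_r))$ steps from the same start.

## 6. Conclusions

The near-optimality of $\beta=1$ is a statement about one step. Over many steps, the choice of exponents decides whether Lawson's iteration needs order $1/\epsilon_r$ steps or only polylogarithmically many. In the real linear problem, $\beta=1$ is the right exponent for every second step, and the other exponents should grow like the reciprocal of the gap.

The results have three limitations. They are local in the weights. They assume exact arithmetic, and we report no numerical experiments. For complex and rational problems they require (R1)–(R3) and a parameter $\theta$ below a threshold that we have not made explicit. We do not know whether the regularity conditions can be dropped for complex polynomial approximation, or whether the second logarithm in Theorem 5.1 is necessary.
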